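# Multi-Resource VNF Deployment at Optimal Cost, with Overbooking within an Additive Constant of the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multi-resource VNF deployment problem (MVDP) asks for a cheapest placement of virtualized network functions on heterogeneous platforms with $d$ limited resources. Zheng *et al.* gave an offline $(1,d+1)$-bicriteria approximation. We give a deterministic polynomial-time $(1,\tau_d+3)$-bicriteria approximation, where $(\tau_d/e)^{\tau_d}=4d$, so that $\tau_d=(1+o(1))\ln d/\ln\ln d$. It applies whenever the natural linear relaxation, with oversized placements forbidden, is feasible, and it pays at most the optimum of that relaxation. Even without costs, rounding this relaxation can require an overbooking factor above $\tau_d-7$. The best factor achievable against the relaxation is therefore determined up to an additive constant. A second algorithm achieves $(1,(d+3)/2)$, so the factor $d+1$ is improved for every $d\ge2$.

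**Index Terms**—Network function virtualization, generalized assignment, vector scheduling, approximation algorithm

## 1 Introduction

A virtualized network function (VNF) uses several resources at once, such as processor time, memory and bandwidth. In a heterogeneous cloud, both its consumption and its price depend on the platform that hosts it. Finding a cheapest placement within all capacities is the generalized assignment problem with $d$ constraints per platform. Even feasibility is NP-hard, so one looks for *$(\alpha,\beta)$-bicriteria* algorithms. These pay at most $\alpha$ times the optimal cost and use at most $\beta$ times each capacity.

Zheng *et al.* [1, Theorem 3] achieve $(1,d+1)$. When costs are ignored, the randomized algorithm of Harris and Srinivasan [2] achieves $\beta=O(\log d/\log\log d)$. To our knowledge, this is the best earlier bound for large $d$. These results leave open how much overbooking is needed when the cost may not increase at all.

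This paper makes three contributions. The first and main one is a deterministic $(1,\tau_d+3)$-bicriteria algorithm, where $(\tau_d/e)^{\tau_d}=4d$. It runs in polynomial time with $d$ part of the input. It replaces the $d$ constraints of a platform by one nonlinear potential, to which it applies the cycle cancellation of Chekuri *et al.* [3]. Cycle cancellation alone can increase the cost. We pay for that increase in advance, by giving slightly more weight to the cheapest options of each VNF.

The second contribution shows that no rounding of the same linear program can guarantee a factor below $\lfloor\tau_d\rfloor-6$. Our factor is thus within an additive constant of the integrality gap. Both bounds extend to instances in which a VNF uses at most a $1/B$ fraction of any capacity. For integers $B=d^{o(1)}$, they determine the excess load up to a factor $1+o(1)$ as $d\to\infty$.

The third contribution is a short $(1,(d+3)/2)$-bicriteria algorithm, which covers the small values of $d$. All of our results concern the offline problem.

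## 2 Related Work

For $d=1$, Lenstra, Shmoys and Tardos [4] obtain factor 2 without costs, and Shmoys and Tardos [5] obtain $(1,2)$. For general $d$ without costs, Azar and Epstein [6] obtain $d+1$. Harris and Srinivasan [2] reduce this to $O(\log d/\log\log d)$ by partial resampling. In the notation of Section 3, they also obtain load $B+O(\sqrt{B\log d})$ when $B\ge\log d$. Their scheduling theorem has no cost objective, although resampling algorithms are known to preserve probabilities approximately [7]. Im *et al.* [8] obtain $O(\log d/\log\log d)$ for identical machines. When $d$ is part of the input, Sandeep [9] excludes the factor $(\log d)^{1-\varepsilon}$ unless NP has zero-error quasi-polynomial algorithms.

Other work bounds the additive error. Bérczi *et al.* [10] give cost-preserving rounding for matroids, with error $2d$ in our setting. Swamy *et al.* [11] make certain rounding procedures cost-preserving at the price of doubling the error. The Komlós bound of Guo, Fang and Lu [12], combined with bitwise rounding [13], gives error $O(\sqrt d)$. That is stronger than our bounds when $d$ is large and $B$ is of order $d$ or more, but much weaker for unrestricted demands.

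We borrow several techniques. The cycle move in Step 3 is that of Chekuri, Kulkarni, Mehta and Vondrák [3], who introduced it for submodular valuations. We include its short proof for our potentials. The potential is a pessimistic estimator in the sense of Raghavan [14], and Harvey and Olver [15] exploit the concavity of such estimators along exchange directions. Step 2 uses rounding with alterations [16], and Step 4 follows weighted dependent rounding [17]. Section 5 builds on the constraint dropping of Karp *et al.* [18]. The new ingredient of the main algorithm is the cost compensation in Steps 1–3, which preserves the cost exactly while adding only a constant to the overbooking factor.

## 3 An Optimization Framework

### 3.1 A Heterogeneous Cloud Model

We use the offline model of [1]. There are $m$ platforms, forming a set $M$, and $n$ required VNFs, forming a set $J$. An element of $J$ stands for a flow together with one of its functions. Each platform has a positive capacity for each of $d$ resources. Demands are nonnegative, and all data are rational.

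Call a pair $(i,j)$ *admissible* if VNF $j$ alone fits on platform $i$. No feasible deployment uses another pair, and the analysis in [1] also assumes admissibility. Let $B\ge1$ be a rational number such that every admissible demand is at most $1/B$ of the corresponding capacity. **The choice $B=1$ is always valid.** We rescale so that every capacity equals $B$ and every admissible demand lies in $[0,1]$.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $E$ | the set of admissible pairs |
| $r_{ij}^k$ | demand of $j$ for resource $k$ on $i$ (set to 0 outside $E$) |
| $c_{ij}$ | cost of placing $j$ on $i$, of either sign |
| $x_{ij}$ | fraction of $j$ placed on $i$ |
| $x_i,\ r_i^k$ | the vectors $(x_{ij})_{j\in J}$ and $(r_{ij}^k)_{j\in J}$ |

### 3.2 Problem Formulation

A *fractional deployment* is a vector $x\ge0$, supported on $E$, with $\sum_i x_{ij}=1$ for all $j$. It is a *deployment* if it is integral. MVDP is the integral version of the program

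$$\text{minimize } c\cdot x\quad\text{over fractional deployments with}\quad r_i^k\cdot x_i\le B\quad\forall i,k. \tag{1}$$

The function $H_B(s)=s\ln(s/B)-s+B$ is convex and increasing on $[B,\infty)$, and $H_B(B)=0$. Define $\tau=\tau(d,B)>B$ by

$$H_B(\tau)=\Lambda,\qquad \Lambda=\ln(4e\,dB^2). \tag{2}$$

For $B=1$ this reads $(\tau/e)^\tau=4d$, so $\tau(d,1)=\tau_d$. The standard inequalities $s^2/(2B+2s/3)\le H_B(B+s)\le s^2/(2B)$ for $s\ge 0$ give

$$2<\sqrt{2B\Lambda}\le\tau-B\le\sqrt{2B\Lambda}+\tfrac23\Lambda. \tag{3}$$

**Theorem 1.** *If (1) is feasible, a deterministic polynomial-time algorithm finds a deployment $X$ whose cost is at most the optimum of (1) and which satisfies*

$$r_i^k\cdot X_i\le\min\Big\{\tau(d,B)+3,\ B+\frac{d+1}{2}\Big\}\qquad\forall i,k.$$

*In particular, MVDP has a $(1,\min\{\tau_d+3,(d+3)/2\})$-bicriteria approximation.*

This follows by applying Theorems 4 and 5 to an optimal solution of (1) and keeping the output with the smaller maximum load.

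### 3.3 Integrality Gap Analysis

We first establish the limit of rounding (1), using a standard random set system.

**Theorem 2.** *Let $B\ge1$ and $q\ge\max\{B,2\}$ be integers such that*

$$d\ge4e\,q^{5/2}\ln(eq^2)\,e^{H_B(q)}. \tag{4}$$

*Then there is an instance with identical platforms and zero costs in which (1) is feasible, but every deployment has a load of at least $q$. Consequently:*

*(i) For $B=1$, load $\lfloor\tau_d\rfloor-6$ can be forced for every $d$, and load $\lfloor\tau_d\rfloor-3$ for all sufficiently large $d$.*

*(ii) For integers $B=d^{o(1)}$ and $d\to\infty$, load $B+(1-o(1))(\tau+3-B)$ can be forced.*

**Proof.** Take $m=q^2$ platforms and $n=m^2$ VNFs. For each resource $k$, make $Bm$ independent uniform draws from $J$, and let $T_k$ be the set drawn. On every platform, VNFs in $T_k$ have demand 1 for resource $k$ and the others have demand 0. The point $x_{ij}=1/m$ is feasible for (1).

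Fix $S\subseteq J$ with $|S|=m$. The probability that exactly $q$ of the draws for resource $k$ land in $S$, and that these are distinct, is

$$\kappa=\frac{B^q}{q!}\Big(1-\frac1m\Big)^{Bm-q}\ \prod_{s=0}^{q-1}\Big(1-\frac{s}{Bm}\Big)\prod_{s=0}^{q-1}\Big(1-\frac sm\Big).$$

Each of the two products is at least $1-q(q-1)/(2m)>1/2$. Since $q\ge B$, we have $(1-1/m)^{Bm-q}\ge(1-1/m)^{B(m-1)}\ge e^{-B}$. With $q!\le e\sqrt q\,(q/e)^q$, this gives $\kappa\ge e^{-H_B(q)}/(4e\sqrt q)$. By (4), $d\kappa\ge m\ln(em)$.

The probability that $|S\cap T_k|<q$ for all $k$ is therefore at most $(1-\kappa)^d<(em)^{-m}$. There are at most $(em)^m$ sets $S$. So for some outcome, every $S$ meets some $T_k$ in at least $q$ elements. Every deployment puts at least $m$ VNFs on one platform, which proves the first claim.

For (i), let $q=\lfloor\tau_d\rfloor-6$. If $q\le1$, a single VNF of demand 1 suffices. Otherwise, since $H_1'(s)=\ln s$,

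$$4ed=e^{H_1(\tau_d)}\ge q(q+1)\cdots(q+5)\,e^{H_1(q)}\ge310\,q^3e^{H_1(q)}.$$

Here we used $(q+1)\cdots(q+5)\ge85q^3+225q^2$. Now (4) follows from $\ln(eq^2)\le2\sqrt q$ and $310>32e^2$. For $q=\lfloor\tau_d\rfloor-3$, the same argument gives $4ed\ge q^3e^{H_1(q)}$, which implies (4) for large $q$.

For (ii), fix $\eta\in(0,1)$ and put $q=\lfloor B+(1-\eta)(\tau-B)\rfloor$. Convexity gives $H_B(q)\le(1-\eta)\Lambda=(1-\eta+o(1))\ln d$. By (3), $q=d^{o(1)}$ and $\tau-B\to\infty$. Hence (4) holds for large $d$, and $q-B\ge(1-\eta-o(1))(\tau+3-B)$. Since $\eta$ is arbitrary, (ii) follows. □

## 4 An Offline Approximation Algorithm

Let $\tilde x$ be any rational feasible solution of (1). Choose a rational $t\in[\tau-1/(4\tau^3),\tau]$ of polynomial bit length. By (3), $t>B+1\ge2$. Put

$$\theta=\frac tB>1,\qquad\delta=\frac1t,\qquad\gamma=\frac1{2(t-1)}.$$

The *potential* of platform $i$ at a vector $y\in\mathbb R^J_{\ge0}$ is

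$$\Phi_i(y)=\sum_{k=1}^d\prod_{j\in J}\big(1+(\theta-1)r_{ij}^k\,y_j\big).$$

It is multilinear with nonnegative coefficients, and hence nondecreasing.

If an admissible pair $(i,j)$ has demand zero for every resource, we transfer it to a new platform on which only $j$ is admissible. This changes neither costs nor loads, and we undo it at the end. Afterwards, a platform with at least two admissible VNFs has $\partial_j\Phi_i>0$ for each of them.

**Lemma 1.** *(a) If $y\in\{0,1\}^J$, then $\theta^{\,r_i^k\cdot y}\le\Phi_i(y)$ for all $k$.*

*(b) Let $F$ be multilinear with nonnegative coefficients, and let $y\ge0$. If $v$ has exactly two nonzero entries and they have opposite signs, then $F(y+\lambda v)\le F(y)+\lambda\nabla F(y)\cdot v$ for every real $\lambda$.*

**Proof.** Part (a) follows from $\theta^r\le1+(\theta-1)r$ for $r\in[0,1]$. In (b), let the nonzero entries be $v_j$ and $v_l$. The left side minus the right side equals $\lambda^2v_jv_l\,\partial_j\partial_lF(y)\le0$. □

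By (a), multiplying the potential by $\theta$ adds only one unit to the load bound. We spend a factor $4t^2$ in the potential to protect the cost. The algorithm has four steps.

**Step 1. Splitting the Fractional Solution.** For each $j$, order the platforms by increasing $c_{ij}$. Let $u_{\cdot j}$ be the first $\delta$ units of the mass $\tilde x_{\cdot j}$, splitting one entry if necessary, and let $w=\tilde x-u$. Let $\mu_j$ be the largest cost in the support of $u_{\cdot j}$. Then $c_{ij}\le\mu_j$ if $u_{ij}>0$, and $c_{ij}\ge\mu_j$ if $w_{ij}>0$. Define

$$a=(1+\gamma)u,\qquad z=\gamma u+\frac{1-\gamma\delta}{1-\delta}\,w.$$

We have $\sum_ia_{ij}=(1+\gamma)\delta<1$, and $z$ is a fractional deployment. Since $1+2\gamma=1/(1-\delta)$, we also have $a+z\le\tilde x/(1-\delta)$. Using $1+s\le e^s$ and the feasibility of $\tilde x$, we obtain

$$1\le b:=\max_i\Phi_i(a_i+z_i)\le d\exp\Big(\frac{(t-B)\,t}{t-1}\Big)\le d\,e^{t-B+1}. \tag{5}$$

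Set $K=\theta(2t-1)b$ and $L=2t^2b$. Define the excess costs and their totals by

$$p_{ij}=\max\{c_{ij}-\mu_j,0\},\qquad\pi_j=\sum_ip_{ij}z_{ij},\qquad P_i=\sum_jp_{ij}z_{ij}.$$

If $u_{ij}>0$, then $p_{ij}=0$, and we put $g_{ij}=\mu_j+\pi_j-c_{ij}\ge0$. For all other pairs put $g_{ij}=0$.

**Step 2. Offering VNFs to Cheap Platforms.** An *offer pattern* is a zero-one vector $Y$, supported on the support of $u$, with $\sum_iY_{ij}\le1$ for all $j$. Write $V_i=\Phi_i(Y_i+z_i)$ and

$$U(Y)=\sum_j(\mu_j+\pi_j)-\sum_{i,j}g_{ij}Y_{ij}\Big(1-\frac{V_i}K\Big)+\sum_i\frac{P_iV_i}{L}. \tag{6}$$

Consider the random pattern in which each $j$ is independently offered to at most one platform, namely to $i$ with probability $a_{ij}$. By the method of conditional expectations, fix a pattern $Y$ with $U(Y)\le\mathbb E\,U$.

Platform $i$ accepts all of its offers if $V_i\le K$, and rejects all of them otherwise. Let $x^{(1)}$ place each accepted VNF on the accepting platform, and distribute every other VNF according to $z$. We always have $x^{(1)}_i\le Y_i+z_i$. A rejecting platform has $x_i^{(1)}\le z_i$, and $\Phi_i(z_i)\le b\le K$. Thus

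$$\Phi_i(x_i^{(1)})\le\min\{V_i,K\},\qquad p_i\cdot x^{(1)}_i\le P_i. \tag{7}$$

**Step 3. Cancelling Cycles.** Define

$$\Psi_i(y)=\Phi_i(y)+\frac L{P_i}\,p_i\cdot y$$

if $P_i>0$, and $\Psi_i=\Phi_i$ otherwise. The *fractional graph* of $x$ is the bipartite graph of the pairs with $0<x_{ij}<1$.

Let $i_0,j_1,i_1,\dots,j_\ell,i_\ell$ be a simple path in this graph, or a simple cycle with $i_\ell=i_0$. For $F=\Phi$ or $F=\Psi$, define positive numbers by

$$\alpha_1=1,\qquad\alpha_{s+1}=\alpha_s\,\frac{\partial_{j_s}F_{i_s}(x_{i_s})}{\partial_{j_{s+1}}F_{i_s}(x_{i_s})}\quad(1\le s<\ell).$$

Let $v$ equal $-\alpha_s$ on $(i_{s-1},j_s)$, equal $+\alpha_s$ on $(i_s,j_s)$, and vanish elsewhere. An *$F$-move* replaces $x$ by $x+\lambda v$. We may choose the sign of $\lambda$, and $|\lambda|$ grows until some fractional entry becomes integral. The result is a fractional deployment. At an interior platform $i_s$, $1\le s<\ell$, we have $\nabla F_{i_s}\cdot v_{i_s}=0$. By Lemma 1(b), $F_{i_s}$ does not increase, whichever sign is chosen.

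Start from $x^{(1)}$. While the fractional graph has a cycle, make a $\Psi$-move on it, with the sign for which $\lambda\nabla\Psi_{i_0}\cdot v_{i_0}\le0$. Lemma 1(b) also applies at $i_0$, so the move increases no $\Psi_i$. Let $x^{(2)}$ be the final point. Its fractional graph is a forest.

**Step 4. Rounding the Forest.** A VNF with one fractional entry has another, so every leaf of the forest is a platform. While the forest has an edge, take a path between two leaves and make a $\Phi$-move on it, with the sign for which the cost does not increase. Output the resulting deployment $X$.

*Precision.* To keep the numbers short, we *truncate* after every move in Steps 3 and 4. For each $j$, select a largest entry of $x_{\cdot j}$, round the other entries down to multiples of $2^{-N}$, and add the removed mass to the selected entry. This yields a fractional deployment and changes no integral entry. Hence there are at most $|E|$ moves.

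To choose $N$, let $Q$ be a common denominator of $c\cdot\tilde x$ and all the $c_{ij}$, and put

$$\zeta=\min\Big\{\frac{\theta-1}2,\ \frac1{2Q\,(1+\sum_iP_i/L)}\Big\}. \tag{8}$$

On the unit cube, the partial derivatives of the cost and of all $\Phi_i$ and $\Psi_i$ are bounded in absolute value by $G=d\theta^n+\max|c_{ij}|+\max_{P_i>0}Lp_{ij}/P_i$, where an empty maximum is 0. One truncation moves $x$ by at most $2|E|2^{-N}$ in $\ell_1$ norm. Let $N$ be the least positive integer with $2G|E|^22^{-N}\le\zeta$. Then the absolute changes that truncations cause in any one of these functions sum to at most $\zeta$.

> **Algorithm 1. Cost-Compensated Potential Rounding**
>
> **Input:** a feasible solution $\tilde x$ of (1). **Output:** a deployment $X$.
>
> 1. Compute $u,w,a,z$ and the thresholds $K,L$.
> 2. Find $Y$ with $U(Y)\le\mathbb E\,U$, accept the offers at platforms with $V_i\le K$, and form $x^{(1)}$.
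> 3. While there is a fractional cycle, make a $\Psi$-move that increases no $\Psi_i$, and truncate.
> 4. While there is a fractional entry, make a leaf-to-leaf $\Phi$-move that does not increase the cost, and truncate.

We first bound the running time.

**Theorem 3.** *Algorithm 1 is deterministic and runs in time polynomial in the bit length of the instance and of $\tilde x$.*

**Proof.** A suitable $t$ is found by solving (2) numerically to polynomially many bits. All quantities in Step 1 are then rationals of polynomial length.

The function $U$ is a sum of polynomially many products, in which each factor depends on the offer of a different VNF. Its conditional expectations, given the offers of some VNFs, can thus be computed exactly. Step 2 tries at most $|E|+n$ alternatives.

The numbers $G$ and $1/\zeta$ have polynomial bit length, so $N$ is polynomial. Each of the at most $|E|$ moves starts from $x^{(1)}$ or from a point with denominator $2^N$, and so takes polynomial time. □

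We now turn to the guarantee. The next lemma shows that the extra weight on cheap options pays for both the rejections and the cycle cancellation.

**Lemma 2.** $\mathbb E\,U\le c\cdot\tilde x$.

**Proof.** For fixed $i$, the variables $Y_{ij}$ are independent. By multilinearity, $\mathbb E\,V_i=\Phi_i(a_i+z_i)\le b$.

Conditioning on $Y_{ij}=1$ changes only the factor of $j$ in each of the $d$ products. For $r\in[0,1]$,

$$1+(\theta-1)r(1+z_{ij})\le\theta\big(1+(\theta-1)r(a_{ij}+z_{ij})\big).$$

Hence $\mathbb E[Y_{ij}V_i]\le a_{ij}\theta b$, and

$$\mathbb E\Big[Y_{ij}\Big(1-\frac{V_i}K\Big)\Big]\ge(1+\gamma)\Big(1-\frac1{2t-1}\Big)u_{ij}=u_{ij}.$$

Substitute these bounds into (6). Using $g\ge0$, $\sum_iu_{ij}=\delta$, $\sum_iP_i=\sum_j\pi_j$ and $b/L=\delta^2/2$, we get

$$\mathbb E\,U\le c\cdot u+(1-\delta)\sum_j(\mu_j+\pi_j)+\frac{\delta^2}2\sum_j\pi_j. \tag{9}$$

On the support of $w$ we have $c_{ij}=\mu_j+p_{ij}$, and on the support of $u$ we have $p_{ij}=0$. The definition of $z$ therefore gives

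$$\sum_ic_{ij}w_{ij}=(1-\delta)\Big(\mu_j+\frac{\pi_j}{1-\gamma\delta}\Big)\ge(1-\delta)(\mu_j+\pi_j)+(1-\delta)\gamma\delta\,\pi_j.$$

Since $(1-\delta)\gamma\delta=\delta^2/2$, the right side of (9) is at most $c\cdot u+c\cdot w=c\cdot\tilde x$. □

**Theorem 4.** *For every rational feasible solution $\tilde x$ of (1), Algorithm 1 outputs a deployment $X$ such that*

$$\text{(R1)}\quad c\cdot X\le c\cdot\tilde x,\qquad\qquad\text{(R2)}\quad r_i^k\cdot X_i\le\tau(d,B)+3\quad\forall i,k.$$

**Proof.** Including the effect of truncation, Step 3 ensures

$$\Psi_i(x_i^{(2)})\le\Psi_i(x_i^{(1)})+\zeta\qquad\forall i. \tag{10}$$

We start with (R1). If $P_i>0$, then (10), (7) and $\Phi_i\ge0$ imply

$$p_i\cdot x_i^{(2)}\le p_i\cdot x_i^{(1)}+\frac{P_i}L(V_i+\zeta). \tag{11}$$

If $P_i=0$, both sides of (11) vanish, by (7) and because the support never grows.

Let $A$ be the set of accepted pairs, and let $J'$ be the set of VNFs that were not accepted. Accepted VNFs never move. Moreover, $\sum_ip_i\cdot x_i^{(1)}=\sum_{j\in J'}\pi_j$. From $c_{ij}\le\mu_j+p_{ij}$ and (11),

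$$\begin{aligned}
c\cdot x^{(2)}&\le\sum_{(i,j)\in A}c_{ij}+\sum_{j\in J'}(\mu_j+\pi_j)+\sum_i\frac{P_i}L(V_i+\zeta)\\
&=\sum_j(\mu_j+\pi_j)-\sum_{(i,j)\in A}g_{ij}+\sum_i\frac{P_i}L(V_i+\zeta)\\
&\le U(Y)+\zeta\sum_iP_i/L.
\end{aligned}$$

The last step holds because the indicator of $(i,j)\in A$ is at least $Y_{ij}(1-V_i/K)$.

In Step 4 only truncation can raise the cost, and by at most $\zeta$ in total. Lemma 2 and (8) now give $c\cdot X\le c\cdot\tilde x+1/(2Q)$. Both costs are multiples of $1/Q$, so (R1) follows.

For (R2), inequalities (7) and (10) give $\Phi_i(x_i^{(2)})\le K+L+\zeta$. Fix a platform $i$. Consider the first moment in Step 4, possibly its start, at which $i$ has at most one fractional entry. Before that moment $i$ is not a leaf, so every move either misses it or has it as an interior platform. At that moment, therefore,

$$\Phi_i(x_i)\le K+L+2\zeta\le(4t^2-\theta)b+(\theta-1)\le(4t^2-1)b, \tag{12}$$

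where we used $\theta\le t$ and $b\ge1$.

We claim that $(4t^2-1)b\le\theta^{t+2}$. Since $H_B'\le\tau$ on $[t,\tau]$, the choice of $t$ gives $H_B(t)\ge\Lambda-1/(4t^2)$. Hence

$$\theta^te^{B-t}=e^{H_B(t)}\ge4e\,dB^2\Big(1-\frac1{4t^2}\Big)=\frac{e\,d\,(4t^2-1)}{\theta^2}.$$

Together with (5), this proves the claim.

Let $S$ be the set of VNFs with $x_{ij}=1$ at the chosen moment. Lemma 1(a), monotonicity and (12) give $\sum_{j\in S}r_{ij}^k\le t+2$ for every $k$. Integral entries never change, so platform $i$ receives at most one further VNF. Its final load is at most $t+3\le\tau+3$. □

Theorem 4 allows costs of either sign and does not require $\tilde x$ to be optimal. No rational hyperplane can therefore strictly separate $\tilde x$ from the deployments satisfying (R2). It follows that $\tilde x$ is a convex combination of these deployments.

## 5 An Algorithm for Few Resource Types

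For small $d$ we use iterative rounding, in which two constraints may be merged into one. Put $\Delta=(d+1)/2$. Platform $i$ keeps a list $\mathcal A_i$ of rows in $[0,1]^J$, which initially holds the $d$ *original* rows $r_i^k$. For the current point $x$, define

$$h_i(\rho)=\sum_{j:\,0<x_{ij}<1}\rho_j(1-x_{ij}),\qquad D_i=h_i(\mathbf 1).$$

Integral entries will stay fixed. So for $\rho\ge0$, the value $\rho\cdot x_i$ can grow by at most $h_i(\rho)$ in the remainder of the run.

> **Algorithm 2. Rounding with Merged Constraints**
>
> Start from $x=\tilde x$ and repeat the following.
>
> 1. Consider the fractional deployments $y$ that agree with the integral entries of $x$ and satisfy $\rho\cdot y_i=\rho\cdot x_i$ for all $i$ and $\rho\in\mathcal A_i$. Replace $x$ by a cheapest vertex of this polytope. If $x$ is integral, output it.
> 2. Choose $i$ with $0<D_i\le|\mathcal A_i|$ and apply the first applicable rule.
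>    - (a) If an original row $\rho\in\mathcal A_i$ has $h_i(\rho)\le\Delta$, delete it.
>    - (b) If $\mathcal A_i$ has at least two original rows, replace two of them by their entrywise minimum. The *merged* rows of $i$ are numbered $1,2,\dots$ in order of creation.
>    - (c) Delete the merged row with the largest number.

**Theorem 5.** *For every rational feasible solution $\tilde x$ of (1), Algorithm 2 runs in polynomial time and outputs a deployment $X$ with $c\cdot X\le c\cdot\tilde x$ and $r_i^k\cdot X_i\le r_i^k\cdot\tilde x_i+\Delta$ for all $i,k$.*

**Proof.** Suppose that a vertex has $n'>0$ fractionally placed VNFs. Its fractional entries sum to $n'$. Their number is at most the number of equations involving them, which is at most $n'+\sum_{i:D_i>0}|\mathcal A_i|$. Hence $\sum_iD_i\le\sum_{i:D_i>0}|\mathcal A_i|$, and the required platform exists.

Each rule shortens a list, so at most $md+1$ linear programs are solved. Each solve multiplies a common denominator of $x$ by a subdeterminant of the integer-scaled constraint matrix. Merged rows contain only input demands, so all bit lengths stay polynomial. The cost never increases.

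Rule (c) is used only when no original row remains. Indeed, suppose that exactly one remains, along with $s$ merged rows. Then $2s+1\le d$, so $D_i\le s+1\le\Delta$ and rule (a) applies. Merged rows are thus deleted last and in reverse order. When merged row $s$ is deleted, $D_i\le|\mathcal A_i|=s$. The value of this row therefore grows by at most $s$ after its creation.

Now consider an original row $\rho$. Its value is constant while it is in the list. If rule (a) deletes it, its later growth is at most $\Delta$.

Suppose instead that $\rho$ and $\rho'$ are replaced by $\sigma=\min(\rho,\rho')$, the merged row numbered $s$. Just before this merge, $D_i\le|\mathcal A_i|\le d-s+1$ and $h_i(\rho')>\Delta$. Since $0\le\rho-\sigma\le\mathbf 1-\rho'$,

$$h_i(\rho-\sigma)\le D_i-h_i(\rho')<d-s+1-\Delta=\Delta-s.$$

The later growth of $\rho=\sigma+(\rho-\sigma)$ is at most $s+(\Delta-s)=\Delta$. □

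## 6 Numerical Comparison

Table 2 evaluates the proved overbooking factors for unrestricted demands ($B=1$). Each algorithm pays at most the optimal cost.

**Table 2. Worst-case overbooking guarantees, rounded up**

| $d$ | 4 | 8 | 16 | 64 | 1024 |
|---|---|---|---|---|---|
| Zheng *et al.* [1] | 5 | 9 | 17 | 65 | 1025 |
| Algorithm 1 | 7.83 | 8.26 | **8.67** | **9.44** | **10.85** |
| Algorithm 2 | **3.5** | **5.5** | 9.5 | 33.5 | 513.5 |

## 7 Conclusion

Offline MVDP admits a deterministic approximation with no loss in cost and overbooking factor $\min\{\tau_d+3,(d+3)/2\}$. This is within an additive 10 of the integrality gap of (1) for every $d$, and within 7 for large $d$. The lower bound concerns this relaxation and is not a computational hardness result. We leave open whether stronger relaxations give asymptotically smaller factors when the running time may depend arbitrarily on $d$.
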